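# Acceleration with Descent along Each Coordinate for Asynchronous Distributed Model Predictive Control

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask whether the dual problem of distributed model predictive control (DMPC) can be solved at an accelerated rate when each update changes one multiplier and never increases the objective. Counting updates, the answer is yes. For any smooth convex function of $n$ variables whose initial level set has a known radius $R$, after coordinate scaling, we give a randomized over-relaxation method that reaches accuracy $\varepsilon$ in $O(nR\,\varepsilon^{-1/2}\log(2nR^2/\varepsilon))$ such updates, at any fixed confidence level. It uses local Poisson clocks, whose rates the nodes set up to bounded constant factors, and assumes no communication delays. The bound is optimal up to the logarithm. Counting parallel rounds, the answer is no. For every $k$ there is a bounded-degree DMPC problem with $O(k)$ subsystems on which any $k$ rounds of such updates leave an error $\Omega(R^2/k)$.**

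***Index Terms*—Distributed model predictive control, coordinate descent, over-relaxation, asynchronous algorithms.**

## I. Introduction

Dual decomposition turns a DMPC problem into the minimization of a smooth convex function whose partial derivatives are available locally. Nesterov's scheme then gives an $O(1/k^2)$ error, provided that all subsystems iterate together [2]. Maffei, Iannelli, Glielmo and Borrelli [1] sought to drop this synchronization. They combined local momentum with a test meant to enforce a *descent property along each coordinate*, and stated that the accelerated rate survives. The property is attractive because the computation can be interrupted after any update without losing earlier progress.

Whether it is compatible with acceleration is a basic question about coordinate methods. Those known to have the property need $O(nR^2/\varepsilon)$ updates on general smooth convex functions [3]. Accelerated coordinate methods need $O(nR/\sqrt\varepsilon)$ steps, with $R$ replaced by the initial distance [3], [4], and they have asynchronous [5] and semi-greedy [6] versions. However, their iterates are extrapolated in all coordinates and need not decrease the objective.

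Successive over-relaxation (SOR) has both features on special quadratics, such as those with a consistently ordered [7] or a Stieltjes [8] matrix. For general positive definite matrices, the bounds we know of are linear in the condition number [9]. To our knowledge, it was not known in general whether an accelerated sequence of single-coordinate descent steps even exists.

In this paper we settle the question for both measures of cost.

- Theorem 1 gives a local method with descent along each coordinate and an accelerated number of updates. It requires convexity, smoothness, a known bound on the level set, and the delay-free clock model of Section II.
- Theorem 2 shows that this number is optimal up to one logarithm.
- Theorem 3 shows that the work cannot always be shared evenly, since one node may need $\Omega(R^2/\varepsilon)$ updates. Hence, in the asynchronous model of [1], no monotone method has an $O(1/k^2)$ bound that is uniform in the network size.

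Several ingredients of the method come from Monte Carlo simulation: moves that preserve the objective [10], uniform sampling on a slice [11], lifted chains [12], and event rates driven by the gradient [13]. The square-root growth of the gains is borrowed from AdaGrad [14]. The bottleneck argument in Theorem 3 is known for lifted chains [15] and for averaging by convex updates [16]; we observe that it applies to all descent updates. The main contributions are the method and its analysis, which plays a drift estimate against a volume estimate.

## II. Problem setup

Consider coupled subsystems with dynamics $x(t+1)=Ax(t)+Bu(t)$ and $x(0)=\hat x$. The costs are separable, strictly convex and quadratic. States, inputs and terminal states lie in boxes. Stacking the variables over the horizon gives

$$\min_{z\in\mathcal Z}\ \tfrac12z^\top Hz\quad\text{s.t.}\quad Cz=c .$$

As in [1], we minimize the negated dual function

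$$q(\lambda)=\max_{z\in\mathcal Z}\Big\{\langle\lambda,Cz-c\rangle-\tfrac12z^\top Hz\Big\},\qquad\lambda\in\mathbb R^n .$$

Its gradient is $g(\lambda)=Cz(\lambda)-c$, where $z(\lambda)$ is the maximizer. We treat each scalar multiplier $\lambda_i$ as a node, so a subsystem may host several nodes. The terms of $q$ that depend on $\lambda_i$ involve only the subsystems appearing in constraint $i$.

Our upper bounds on the dual error use only the following properties.

*Assumption 1:* The function $q$ is convex and continuously differentiable, with a minimizer $\lambda^*$. Moreover:

(a) each $g_i$ is 1-Lipschitz in $\lambda_i$;

(b) a number $R$ is known such that $\|\lambda-\lambda^*\|\le R$ whenever $q(\lambda)\le q(\lambda^0)$.

Part (a) holds after dividing constraint $i$ by $\sqrt{V_{ii}}$, where $V=CH^{-1}C^\top$. This Jacobi scaling is local. A finite $R$ exists, for instance, when $C$ has full row rank and some feasible point is interior to $\mathcal Z$. We write $f=q-q(\lambda^*)$.

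### A. Descent updates

A *descent update* changes one coordinate of $\lambda$ and does not increase $q$.

Fix all coordinates but the $i$-th, and let $\varphi$ be the restriction of $f$ to that line. By (b), all level sets of $f$ are bounded. For $u>\min\varphi$, the set $\{\varphi\le u\}$ is therefore an interval $[t_-(u),t_+(u)]$, with $\varphi'(t_-)<0<\varphi'(t_+)$. By (a), its length satisfies

$$\ell(u)\ \ge\ 2\sqrt{2(u-\min\varphi)}\ \ge\ 2|\varphi'(t_\pm(u))| . \tag{1}$$

On each of the two branches $t=t_\pm(u)$ we have

$$|\varphi'(t)|\,dt=du . \tag{2}$$

If $g_i(\lambda)\ne0$, we call the interval at level $u=f(\lambda)$ the *chord* of node $i$. One of its endpoints is $\lambda_i$, and we call the other the *mirror point*. In DMPC, $\varphi$ is piecewise quadratic and the chord is computed from local data.

### B. Local clocks

*Assumption 2:* Each node has an independent Poisson clock. When node $i$ requests a rate, its clock runs at $\gamma_i$ times that rate. The constants $\gamma_i\in[1,\bar\gamma]$ are unknown, and $\bar\gamma$ is known. Updates are instantaneous and are seen at once by the coupled nodes.

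## III. Distributed over-relaxation method

Given $\varepsilon\in(0,R^2]$ and $\delta\in(0,1)$, set

$$j_0=\lceil\log_2(2/\delta)\rceil,\qquad J=\bar\gamma j_0,\qquad \Lambda=\ln(2nR^2/\varepsilon),$$

$$M=\big\lceil100R\sqrt{J/\varepsilon}\,\big\rceil,\qquad K=\lceil30000\,nJ\Lambda\rceil,\qquad\rho=R/\sqrt K .$$

The constants are not optimized. Besides $\lambda_i$, node $i$ stores a counter $h_i\in\{1,\dots,M\}$ and its number $\nu_i$ of resets. Its *gain* is

$$r_i=\rho\sqrt{1+\nu_i}+|\lambda_i-\lambda_i^0| .$$

---

**Algorithm 1:** rule for node $i$.

**Data:** $M$, $\rho$; initially $\lambda_i=\lambda_i^0$, $h_i=1$, $\nu_i=0$.

Request the clock rate $r_i|g_i(\lambda)|$. At each tick, let $s_i=\operatorname{sign}g_i(\lambda)$.

1) If $1\le h_i+s_i\le M$, set $h_i\leftarrow h_i+s_i$ and wait for the next tick.

2) Otherwise compute the chord and its length $\ell$. Set $p=1$ if $\nu_i=0$, and $p=\min\{1,\ 1/M+\ell/r_i\}$ if $\nu_i\ge1$. Then do one of the following.

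- *Mirror move*, with probability $1-p$: replace $\lambda_i$ by the mirror point.
- *Reset*, with probability $p$: draw $\lambda_i$ uniformly on the chord, draw $h_i$ independently and uniformly on $\{1,\dots,M\}$, and increase $\nu_i$ by one.

---

We count the executions of step 2, which are the *updates*. After each of them, the coupled nodes refresh their partial derivatives. Step 1 needs no communication and no new derivative.

The method has no extrapolation. Informally, while $g_i$ keeps one sign on average, the counter stays near one end of its range and the mirror moves of node $i$ all go in one direction. This plays the role of momentum.

### A. Convergence analysis

***Theorem 1:*** Under Assumptions 1 and 2, every update of Algorithm 1 is a descent update. With probability at least $1-\delta$, it reaches $q(\lambda)-q(\lambda^*)\le\varepsilon$ within

$$2MK=O\!\left(\frac{nR}{\sqrt\varepsilon}\,\log\frac{2nR^2}{\varepsilon}\,\Big(\bar\gamma\log\frac2\delta\Big)^{3/2}\right)$$

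updates in the whole network.

*Proof:* The first statement holds because updates stay on the chord. For the second, translate so that $\lambda^0=0$, and assume $f(0)>\varepsilon$.

The state is $(\lambda,h,\nu)$, and we put $|\nu|=\sum_i\nu_i$. Multiplying all rates by a common positive function of the state does not change the law of the sequence of states. We may therefore analyze the process with rates

$$w_i=\gamma_i\,\frac{M\,r_i|g_i(\lambda)|}{f(\lambda)} .$$

Let $\tau$ be the first time at which $f(\lambda)\le\varepsilon$ or $|\nu|=K$. The rates are bounded before $\tau$. We have $\|\lambda^*\|\le R$, $\|\lambda\|\le2R$ and $K\ge n$. Hence, up to time $\tau$,

$$\sum_ir_i\le\rho\sqrt{n(n+K)}+2R\sqrt n\le4R\sqrt n . \tag{3}$$

Step 1 shows that $\tau$ comes early. Steps 2 and 3 show that $K$ resets are unlikely to occur that early while $f>\varepsilon$. Step 4 counts the updates.

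*Step 1: drift.* Define

$$\psi_i=\frac{\lambda_i-\lambda_i^*}{r_i},\qquad b_i(j)=1+\frac{|\lambda_i^*|}{\rho\sqrt{1+j}},\qquad Y_i=\frac{h_i\psi_i}{M}+5\sum_{j=0}^{\nu_i-1}b_i(j).$$

Then $|\psi_i|\le b_i(\nu_i)$, and $b_i(j)$ is nonincreasing in $j$.

We claim that a tick of node $i$ changes $Y_i$ by at least $s_i\psi_i/M$ in expectation. For a counter step this is an equality. For an update, write $b=b_i(\nu_i)$ and mark the new values by primes. A reset changes $Y_i$ by at least $5b-2b=3b$. A mirror move is possible only if $p<1$, and then $\ell/r_i\le p$. Since $|r_i-r_i'|\le\ell$, such a move satisfies

$$|\psi_i'-\psi_i|=\left|\frac{\lambda_i'-\lambda_i}{r_i}+\psi_i'\,\frac{r_i-r_i'}{r_i}\right|\le(1+b)\frac{\ell}{r_i}\le2bp .$$

The expected change is thus at least $3bp-2bp\ge b/M\ge s_i\psi_i/M$, as claimed.

By convexity, the drift of $Y=\sum_iY_i/\gamma_i$ is at least

$$\sum_i\frac{w_i}{\gamma_i}\,\frac{s_i\psi_i}{M}=\frac{\langle g(\lambda),\lambda-\lambda^*\rangle}{f(\lambda)}\ge1 .$$

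On the other hand, $\sum_{j<\nu_i}(1+j)^{-1/2}\le2\sqrt{\nu_i}$. By the Cauchy–Schwarz inequality, the total increase of $Y$ up to time $\tau$ is at most

$$2\sum_ib_i(0)+5\sum_i\sum_{j<\nu_i}b_i(j)\le2\big(n+\sqrt{nK}\big)+5(K+2K)\le19K .$$

Dynkin's formula gives $\mathbb E\,\tau\le19K$. This holds from any starting state with $f(\lambda)\le f(0)$ and $|\nu|\le K$. Applying Markov's inequality on $j_0$ consecutive intervals of length $38K$, we obtain

$$\mathbb P(\tau>t_0)\le2^{-j_0},\qquad t_0=38Kj_0 . \tag{4}$$

*Step 2: a measure that grows slowly.* Let $E$ be the set of states with $\varepsilon<f(\lambda)\le f(0)$ and $|\nu|\le K$. Kill the process when $f\le\varepsilon$, and freeze it when $|\nu|=K$. Let $\mathcal Q$ be the resulting generator on $E$. Put

$$a=10^4nJ,\qquad\alpha=\frac{\sqrt\varepsilon}{\rho M\sqrt a}.$$

We define a measure $\pi_i$ on the triples $(\lambda_i,h_i,\nu_i)$. For each value of $h_i$, it is

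- an atom of mass $\alpha$ at $\lambda_i=0$, if $\nu_i=0$;
- the measure $4^{-\nu_i}\,d\lambda_i/r_i$, if $\nu_i\ge1$.

Let $\pi$ be the restriction of $f^{-a}\,\pi_1\otimes\dots\otimes\pi_n$ to $E$. It is finite. We claim that

$$\pi\mathcal Q\le\beta\pi,\qquad\beta=\frac{59}{10^4j_0}, \tag{5}$$

that is, under $\pi$ the inflow minus the outflow is at most $\beta\pi$. By Fubini's theorem we may treat each node $i$ with the variables of the other nodes fixed.

*Counter steps and mirror moves.* These preserve $f$ and $\nu$, so they involve only states that are not frozen. Suppose $\nu_i\ge1$. By (2), on each branch $t_\pm(u)$ and for each $h_i$, the outflow due to node $i$ is

$$w_i\,f^{-a}\,d\pi_i=\gamma_iM\,4^{-\nu_i}u^{-a-1}\,du . \tag{6}$$

At a fixed level $u$, counter steps and mirror moves follow the cycle

$$(t_+,1)\to\dots\to(t_+,M)\to(t_-,M)\to\dots\to(t_-,1)\to(t_+,1).$$

The measure (6) is the same at all $2M$ positions of this cycle. So the inflow from these moves is at most the outflow.

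If $\nu_i=0$ there are no mirror moves, and the outflow does not depend on $h_i$. The same conclusion follows.

*Resets.* Fix a destination with $\lambda_i=y$, gain $r_y$, level $v=\varphi(y)>\varepsilon$ and $\nu_i\ge2$. Its sources are $(t_+(u),M)$ and $(t_-(u),1)$, with $u\ge v$ and one reset fewer. A reset from such a source lands at the destination with density $1/(M\ell(u))$. By (6), the density of this inflow with respect to $\pi$ is at most

$$4\gamma_i\,v^{a}\sum_\pm\int_v^\infty u^{-a-1}\,\frac{p\,r_y}{\ell(u)}\,du , \tag{7}$$

where $p$ is evaluated at the source.

If $r$ is the gain at the source, then $r_y\le\sqrt2\,(r+\ell)$ and $p\le1/M+\min\{1,\ell/r\}$. Also, $(r+\ell)\min\{1,\ell/r\}\le2\ell$. Using (1) and $v\ge\min\varphi$, we get

$$\frac{p\,r_y}{\ell(u)}\le\frac{r_y}{2M\sqrt{2(u-v)}}+2\sqrt2 .$$

Splitting the integral at $u=v+v/a$ shows that

$$\int_v^\infty u^{-a-1}(u-v)^{-1/2}\,du\le\frac{3v^{-a}}{\sqrt{av}} .$$

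Therefore (7) is at most

$$\bar\gamma\left(\frac{9\,r_y}{M\sqrt{a\varepsilon}}+\frac{23}{a}\right). \tag{8}$$

If the destination has $\nu_i=1$, it has at most one source. That source has $\lambda_i=0$, level $u=\varphi(0)\ge v$, mass $\alpha u^{-a}$ and rate $\gamma_iM\rho|\varphi'(0)|/u$. By (1), $|\varphi'(0)|/\ell(u)\le1/2$. The density of the inflow with respect to $\pi$ is then at most

$$\frac{2\gamma_i\alpha\rho\,r_y}{\varepsilon}=\frac{2\gamma_ir_y}{M\sqrt{a\varepsilon}},$$

so (8) holds again. Destinations with $\nu_i=0$ receive no resets of node $i$.

Summing (8) over the nodes and using (3) gives

$$\bar\gamma\left(\frac{36R\sqrt n}{M\sqrt{a\varepsilon}}+\frac{23n}{a}\right)\le\frac{59\,\bar\gamma}{10^4J}=\beta ,$$

which proves (5).

*Step 3: few resets.* Let $\bar w$ bound the total rate on $E$. The kernel $P=I+\mathcal Q/\bar w$ is nonnegative, and (5) gives $\pi P\le(1+\beta/\bar w)\pi$. Expanding $e^{t\mathcal Q}=e^{-\bar wt}e^{\bar wtP}$ in powers of $P$ yields $\pi e^{t\mathcal Q}\le e^{\beta t}\pi$.

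The initial state is an atom of $\pi$ with mass $f(0)^{-a}\alpha^n$. Hence the law of the process on $E$ at time $t_0$ is at most $f(0)^a\alpha^{-n}e^{\beta t_0}\pi$.

On the frozen states we have $4^{-|\nu|}=2^{-K}2^{-|\nu|}$. Since $|\lambda_i|\le2R$ and $r_i\ge\rho$,

$$\pi(|\nu|=K)\le\varepsilon^{-a}\,2^{-K}\big[M(\alpha+4R/\rho)\big]^n .$$

Let $F$ be the event that $\tau\le t_0$ and $f>\varepsilon$ at time $\tau$, and put $\chi=R/\sqrt\varepsilon\ge1$. We have shown that

$$\mathbb P(F)\le\Big(\frac{f(0)}\varepsilon\Big)^a\big[M(1+4\chi M\sqrt a)\big]^n\,2^{-K}e^{\beta t_0}.$$

It remains to bound the factors. By convexity and Assumption 1(a), for any vector $d$,

$$f(\lambda^*+d)\le\frac1n\sum_if(\lambda^*+nd_ie_i)\le\frac n2\|d\|^2 ,$$

so $f(0)/\varepsilon\le e^\Lambda$. Next, $M\le101\chi\sqrt J$ gives

$$M(1+4\chi M\sqrt a)\le2^{23}J^{3/2}\chi^3\sqrt n\le e^{25J\Lambda}.$$

Finally, $\beta t_0\le0.23K$. Altogether,

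$$\mathbb P(F)\le\exp(10025\,nJ\Lambda-0.46K)\le2^{-j_0-1}. \tag{9}$$

*Step 4: few updates.* Realize the choices in step 2 of the algorithm by independent uniform variables $U_1,U_2,\dots$ on $[0,1]$, so that the $j$-th update is a reset when $U_j\le p$. Recall that $p\ge1/M$.

If more than $2MK$ updates occur by time $\tau$, then fewer than $K$ of $U_1,\dots,U_{2MK}$ are at most $1/M$. By Chernoff's bound, this has probability at most $e^{-K/4}\le2^{-j_0-1}$.

Adding (4) and (9), the failure probability is at most $2^{1-j_0}\le\delta$. ■

***Corollary 1:*** For the DMPC problem, on the event of Theorem 1, the primal variables satisfy $\|z(\lambda)-z^*\|_H^2\le2\varepsilon$ once accuracy $\varepsilon$ is reached, and after every later update.

*Proof:* The Lagrangian is 1-strongly convex in $\|\cdot\|_H$ and is minimized over $\mathcal Z$ at $z(\lambda)$. Its values at $z^*$ and $z(\lambda)$ differ by $f(\lambda)$, which never increases. ■

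***Corollary 2:*** Let Assumptions 1 and 2 hold. Suppose that $f(\lambda)\ge\frac\mu2\|\lambda-\lambda^*\|^2$ for all $\lambda$, and that $\mu\in(0,1]$ and a bound $\Delta\ge f(\lambda^0)$ are known. If the nodes can be restarted together after a prescribed number of updates, then accuracy $2^{-s}\Delta$ is reached with probability at least $1-\delta$ within

$$O\!\left(\frac{s\,n}{\sqrt\mu}\,\log\frac{2n}\mu\,\Big(\bar\gamma\log\frac{2s}\delta\Big)^{3/2}\right)$$

descent updates.

*Proof:* For $l=0,\dots,s-1$, apply Theorem 1 from the current point with $R^2=2^{1-l}\Delta/\mu$, $\varepsilon=2^{-l-1}\Delta$ and failure probability $\delta/s$. The success of the earlier stages guarantees Assumption 1(b) at stage $l$. ■

If $q$ is quadratic and its Hessian has unit diagonal, an update reads $\lambda_i\leftarrow\lambda_i-\omega g_i$, with $\omega=2$ or $\omega$ uniform on $[0,2]$. Corollary 2 thus extends the square-root rate of optimal SOR, up to logarithms, to every positive definite system. The order of the relaxations is adaptive rather than cyclic.

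## IV. Limits of asynchronous descent

The bounds below hold for every sequence of descent updates, even one chosen with knowledge of $\lambda^*$.

We use DMPC problems with horizon one, scalar subsystems, $A=I$, input cost $\frac12\|u\|^2$, unconstrained inputs and terminal constraint $x(1)=0$. Let the rows of $B$ be linearly independent unit vectors. Take $\lambda^0=0$ and $\hat x=-By^0$, with $y^0$ in the range of $B^\top$. Then $q(\lambda)=\frac12\|B^\top\lambda\|^2-\langle\lambda,\hat x\rangle$ satisfies Assumption 1(a), and

$$f(\lambda)=\tfrac12\|y\|^2,\qquad y=y^0+B^\top\lambda=B^\top(\lambda-\lambda^*). \tag{10}$$

### A. Total number of updates

***Theorem 2:*** For every even $n$ and every $\chi\ge4$, there is a DMPC problem satisfying Assumption 1 on which accuracy $\varepsilon=R^2/\chi^2$ requires more than $nR/(23\sqrt\varepsilon)$ descent updates.

*Proof:* Put $\sigma=\sqrt8/\chi$. Let $B$ be block diagonal with $n/2$ blocks, each having the two rows $(\sqrt{1-\sigma^2},\pm\sigma)$. In each block take $y^0=(0,1)$. Then $f(0)=n/4$, and the least eigenvalue of $BB^\top$ is $2\sigma^2$. We may therefore take $R^2=n/(4\sigma^2)$, which gives $\varepsilon=n/32$.

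Within a block, a descent update has the form $y\leftarrow y-\omega\langle v,y\rangle v$, where $v$ is one of the two rows and $\omega\in[0,2]$. It keeps $\|y\|\le1$. It increases $|y_1|$ by at most $2\sigma$, and changes $y_2$ by at most $2\sigma(|y_1|+\sigma)$. After $j$ updates in the block, $y_2\ge1-2\sigma^2j^2$. A block that has received at most $1/(2\sigma)$ updates thus contributes at least $1/8$ to $f$.

After at most $n/(8\sigma)$ updates in total, more than $n/4$ blocks are of this kind, so $f>\varepsilon$. Finally, $n/(8\sigma)\ge n\chi/23$. ■

### B. Parallel time

***Theorem 3:*** For every $k\ge1$ there is a DMPC problem satisfying Assumption 1, with at most $16k$ nodes, each coupled to at most four others, and with the following property. Every sequence of descent updates that changes one designated multiplier at most $k$ times ends with

$$q(\lambda)-q(\lambda^*)\ge\frac{R^2}{256\,k}.$$

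*Proof:* Choose $m\in[4k,8k]$ of the form $2^d-1$. Take two complete binary trees with $m$ vertices each, and join their roots by a bridge. Place a subsystem on each edge and an input on each vertex. Let $B$ be the signed edge–vertex incidence matrix divided by $\sqrt2$.

Set $y^0=1$ on the left tree and $y^0=-1$ on the right tree. Its entries sum to zero, so it lies in the range of $B^\top$, and $f(0)=m$. The designated multiplier is that of the bridge.

We first bound the level set. Let $T_e$ be the subtree below edge $e$, and let it be the left tree when $e$ is the bridge. Summing (10) over $T_e$ gives

$$|\lambda_e-\lambda_e^*|^2=2\Big(\sum_{v\in T_e}y_v\Big)^2\le2|T_e|\sum_{v\in T_e}y_v^2 .$$

The sizes of the subtrees containing a given vertex add up to at most $2m$. Hence $\|\lambda-\lambda^*\|^2\le4m\|y\|^2$, and we may take $R^2=8m^2$.

A descent update on an edge $\{v,v'\}$ preserves $y_v+y_{v'}$ and does not increase $y_v^2+y_{v'}^2$. Both new values therefore lie between the old ones, so $\|y\|_\infty\le1$ at all times.

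The sum of $y$ over the left tree changes only when the bridge is updated, and then by at most 2. It remains at least $m-2k\ge m/2$, and the sum over the right tree is its negative. By the Cauchy–Schwarz inequality,

$$f\ge\frac m4=\frac{R^2}{32m}\ge\frac{R^2}{256k}.\qquad■$$

We now turn to the model of [1]. Time is discrete, and a schedule is admissible if it activates each node at least once in any $\overline K$ consecutive instants. At each instant every node holds a proposal, which it adopts if it is active. The proposal may depend on all problem data, on the whole past and on random choices. It may not depend on which other nodes are active at that instant. We call a method *monotone* if $q(\lambda^{k+1})\le q(\lambda^k)$ almost surely under every admissible schedule.

***Corollary 3:*** Let $\overline K\ge4$. For every $k\ge1$ there are a DMPC problem, with a 3-Lipschitz dual gradient, and an admissible schedule on which every monotone method has

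$$q(\lambda^k)-q(\lambda^*)\ge\frac{\|\lambda^0-\lambda^*\|^2}{256\,k}.$$

*Proof:* Use the problem of Theorem 3. The tree has maximum degree three, so $\|BB^\top\|\le3$ and its edges split into three matchings. Activate these cyclically.

Consider a node that is active at some instant. Another admissible schedule has the same past, activates only that node at that instant, and activates all nodes afterwards. Monotonicity under this second schedule forces the proposal of the node to be a descent update.

Edges of a matching share no vertex, so each instant amounts to a sequence of descent updates. The bridge is updated at most $k$ times, and Theorem 3 applies. ■

The order $1/k$ is attained by cyclic block gradient steps over the three matchings [17]. The proof of [1, Th. 2] asserts both monotonicity and an $O(1/k^2)$ rate, using only convexity and smoothness. Corollary 3 shows that no method can have both, if the constant is to depend only on $\overline K$, the Lipschitz constant and the initial distance.

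## V. Conclusion

Descent along each coordinate is compatible with acceleration when the cost is the number of updates. Under Assumptions 1 and 2, a local over-relaxation rule attains the optimal order $nR/\sqrt\varepsilon$ up to a logarithm. The same property rules out any size-independent acceleration in parallel time, because one node may have to perform $\Omega(R^2/\varepsilon)$ updates.

The constants in Theorem 1 are large, and we have not tested the method numerically. It remains open whether the logarithm is necessary, whether $R$ can be replaced by the initial distance, and whether communication delays can be allowed.
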